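# Mixing-Free Rates without Norm Equivalence: Sharp Thresholds in Dependent Learning with the Square Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization with the square loss on $\beta$-mixing data. Ziemann, Tu, Pappas and Matni (2024) showed that the mixing time leaves the leading term of the error when the hypothesis class is weakly sub-Gaussian, meaning $\|f\|_{\Psi_p}\lesssim\|f\|_{L^2}^\eta$. We remove this hypothesis. For any convex or realizable class, we bound the error by a critical radius that depends only on second moments, plus a remainder built from the largest values along a chain.

For every bounded class with uniform entropy $t^{-\alpha}$, $\alpha<2$, this gives the mixing-free rate $(\mathbf V/n)^{2/(2+\alpha)}$, where $\mathbf V$ is the weak variance. With bounded noise it suffices that $\beta(k)=O(k^{-b})$ for some $b>2/\alpha$, and no estimator can guarantee this rate when $b<2/\alpha$. For weakly sub-Gaussian classes we shorten the burn-in and extend the admissible range from $\eta\ge\alpha$ to $\eta>2\alpha/(2+\alpha)$. Below this threshold empirical risk minimization can miss the rate.

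## 1 Introduction

The standard tool for learning from a dependent sample is blocking (Yu, 1994). It turns $n$ observations into about $n/k$ nearly independent blocks of length $k$, and the resulting bounds usually have $n/k$ in place of $n$. This deflation is real when each observation is repeated $k$ times, but for many processes it is pessimistic.

Deflation can be avoided for martingale noise and hypercontractive classes (Ziemann and Tu, 2022), and for misspecified linear regression (Ziemann et al., 2023). Ziemann et al. (2024) avoid it for general convex or realizable classes, provided the class is weakly sub-Gaussian. That condition excludes monotone functions and convex hulls of threshold functions. Their burn-in is also infinite for many classes that do satisfy it, such as Lipschitz functions on an interval.

Bernstein's inequality shows where the condition comes from. Let $h$ be centered, and let its block sums be independent with variance $k\sigma^2$. With probability $1-e^{-m}$,
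$$\frac1n\sum_{i=1}^n h(Z_i)\lesssim \sigma\sqrt{\frac mn}+\frac{km}{n}\|h\|_{L^\infty}.\tag{1.1}$$
At the critical radius $r$, a union bound needs $m\asymp nr^2$. The last term is then of order $kr^2\|h\|_{L^\infty}$, which is negligible only if the sup norm shrinks with $r$.

We replace that term by $1/n$ times the sum of the $km$ largest values of $|h(Z_i)|$, and we chain it separately from the variance term. Monotone functions illustrate the gain. Two of them can be close in $L^2$ and still differ by a constant somewhere. However, describing a monotone function on the sample to accuracy $t$ takes only about $t^{-1}\log n$ bits. Differences of height $t$ should therefore cost $t\cdot kt^{-1}\log n/n$. Over all dyadic heights this totals $k/n$ up to logarithms, far below the rate $n^{-2/3}$.

### 1.1 Contribution

Let $Z_i=(X_i,Y_i)$, $i\in[n]$, be stationary. The $X_i$ take values in a standard Borel space. The $Y_i$ are square integrable and take values in a separable Hilbert space with norm $|\cdot|$. For a class $\mathscr F\subset L^2$, let
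$$\widehat f\in\operatorname*{argmin}_{f\in\mathscr F}\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2,\qquad f_\star\in\operatorname*{argmin}_{f\in\mathscr F}\mathbf E|f(X)-Y|^2 .$$
Put $W_i=Y_i-f_\star(X_i)$ and $\mathscr F_\star=\{a(f-f_\star):f\in\mathscr F,\ a\in[0,1]\}$. Throughout, $\mathscr F$ is either convex or realizable, the latter meaning $\mathbf E[W_i\mid X_i]=0$.

**Informal version of Theorem 3.1.** *With no norm equivalence on the class, with probability $1-O(\delta)$,*
$$\|\widehat f-f_\star\|_{L^2}^2\lesssim r_\star^2+\frac{(\text{weak variance})\times\log(1/\delta)}{n}+r_\Gamma^2 .$$
*Here $r_\star$ is the critical radius of Ziemann et al. (2024), computed with the true variance in place of a higher moment. The remainder $r_\Gamma$ measures the largest values along a chain.*

We bound $r_\Gamma$ explicitly in four settings. The table gives the range in which it is of lower order, for geometrically mixing data and light-tailed noise.

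| Class | Ziemann et al. (2024) | This paper |
|---|---|---|
| Bounded, uniform entropy $t^{-\alpha}$ | not covered | every $\alpha<2$ |
| Weakly sub-Gaussian, $L^2$ entropy $t^{-\alpha}$ | requires $\eta\ge\alpha$ | $\eta>2\alpha/(2+\alpha)$ (sharp) |
| Weakly sub-Gaussian, parametric | $\eta>1/4$ | every $\eta>0$ |
| Smoothness $\nu$ on $[0,1]^d$ | requires $\nu\ge\frac{1+\sqrt3}{2}d$ | $\nu>d/2$ |

In the first and last rows we also allow polynomial mixing and noise with finitely many moments. Theorem 3.2 gives the lower bounds.

### 1.2 Proof Outline

Following Mendelson (2014), we control a multiplier process and a quadratic process.

- We clip block sums at a level set by their variance. The clipped sums concentrate, and few blocks are clipped. This gives the refinement of (1.1) in Lemma 2.1. Because we clip whole blocks, cancellation within a block is preserved.
- Blocks on which the coupling to independent data fails are treated like clipped blocks. Deeper levels of the chain tolerate more failures, so they can use shorter blocks.
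- Chaining Lemma 2.1 controls the multiplier process (Theorem 2.1).
- For the quadratic process we compare empirical and population quantiles at each level (Theorem 2.2). No small-ball condition is needed.

### 1.3 Further Preliminaries

**Notation.** We write $\|g\|=\|g\|_{L^2}$, $P$ for the law of $Z_1$, and $P_n$ for the empirical measure. We assume $n\ge3$. Constants $c,C$ are universal unless stated otherwise. Covering numbers $\mathcal N(\mathscr G,L^2,t)$ use closed balls with arbitrary centers. Let $\|h\|_{\Psi_p}=\sup_{m\ge1}m^{-1/p}\|h\|_{L^m}$. For $\eta\in(0,1]$, a class is $(L,\eta)$-$\Psi_p$, or weakly sub-Gaussian, if $\|g\|_{\Psi_p}\le L\|g\|^\eta$ for all its members.

**Localization.** For measurability, we assume that every $f\in\mathscr F$ is the limit, pointwise and in $L^2$, of a sequence from a fixed countable $\mathscr F_0\subset\mathscr F$. Set
$$\mathscr G_r=\{0\}\cup\Big\{\frac{r(f-f_\star)}{\|f-f_\star\|}:f\in\mathscr F_0,\ \|f-f_\star\|\ge r\Big\}.$$
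This is a countable subset of $\mathscr F_\star$, and $\mathscr G_{Rr}\subset R\,\mathscr G_r$ for $R\ge1$.

**Talagrand's functionals.** For a pseudometric $\mathsf d$ and $a\in\{1,2\}$, let
$$\gamma_a(\mathscr G,\mathsf d)=\inf\sup_{g\in\mathscr G}\sum_{j\ge0}2^{j/a}\operatorname{diam}A_j(g).$$
The infimum is over nested partitions $\mathcal A_j$ with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, and $A_j(g)$ is the cell containing $g$. This is equivalent to the definition by nets, and $\gamma_2$ is at most a constant times Dudley's entropy integral (Talagrand, 2014).

Fix $\delta\in(0,1/8)$ and $u\ge\log(e/\delta)$, and put $u_s=2^su$. Taking $\mathcal B_0=\{\mathscr G\}$ and $\mathcal B_s=\mathcal A_{s+\lfloor\log_2u\rfloor}$ for a near-optimal sequence gives nested partitions with
$$|\mathcal B_s|\le e^{u_s},\qquad\sup_g\sum_{s\ge0}u_s^{1/a}\operatorname{diam}B_s(g)\le C\gamma_a(\mathscr G,\mathsf d)+u^{1/a}\operatorname{diam}\mathscr G.\tag{1.2}$$

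**Tail masses.** For $h\ge0$, let $h^*_\mu(y)=\inf\{t\ge0:\mu(h>t)\le y\}$ be its decreasing rearrangement under $\mu$. It satisfies $(h+h')^*_\mu(y+y')\le h^*_\mu(y)+h'^*_\mu(y')$. Define
$$T_x(h)=\max_{\mu\in\{P,P_n\}}\int_0^xh_\mu^*(y)\,dy=\max_{\mu\in\{P,P_n\}}\sup\{\mu(\varphi h):0\le\varphi\le1,\ \mu\varphi\le x\}.$$
This is the mass that $h$ carries on its worst fraction $x$. It is sublinear in $h$ and monotone in both arguments. For $R\ge1$, $x\le1$ and $\mu\in\{P,P_n\}$,
$$T_{Rx}(h)\le RT_x(h),\qquad x\,h^*_\mu(x)\le T_x(h),\qquad x\,\mu h\le T_x(h).\tag{1.3}$$

## 2 Outliers, Bernstein's Inequality and Empirical Processes

We use the standard mixing coefficients
$$\beta(k)=\max_t\big\|\mathsf P_{(Z_{1:t},Z_{t+k:n})}-\mathsf P_{Z_{1:t}}\otimes\mathsf P_{Z_{t+k:n}}\big\|_{\mathsf{TV}}.$$
Cut $[n]$ into consecutive blocks of length $k$, the last possibly shorter. Berbee's coupling (Berbee, 1979; Doukhan et al., 1995) provides, on an enlarged space, a sequence $\tilde Z_{1:n}$ with three properties:

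- Each block has its original law.
- The odd blocks are independent, and so are the even blocks.
- The number $N_k$ of blocks on which $\tilde Z\ne Z$ satisfies $\mathbf EN_k\le n\beta(k)/k$.

We fix one such coupling for each $k$.

**Lemma 2.1 (Bernstein's Inequality with Outliers).** *Let $k\le n$ and $m\ge1$. Let $h$ be real valued, with $Ph=0$ and $\operatorname{Var}(\sum_{i\le k}h(Z_i))\le k\sigma^2$. On $\{N_k\le m\}$, outside an event of probability $4e^{-m}$,*
$$P_nh\le8\sigma\sqrt{m/n}+8\,T_{km/n}(|h|).$$

The lemma allows more coupling failures as $m$ grows. We therefore let the block length vary along the chain.

**Definition 2.1 (Block Schedule).** Let $k_0,k_1,\dots$ be positive integers with $k_0u<n$ and $k_s/2\le k_{s+1}\le k_s$. Put $x_s=1\wedge(k_su_s/n)$, and let $S$ be the first index with $x_S=1$. We call $(k_s)$ a *schedule* if
$$\sum_{s<S}\beta(k_s)/x_s\le2\delta.$$

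Note that $x_s\le x_{s+1}\le2x_s$. By Markov's inequality, the event $\Omega=\{N_{k_s}\le u_s\text{ for all }s<S\}$ has probability at least $1-2\delta$. A constant $k<n/u$ is a schedule whenever $n\beta(k)\le k\delta$, which is the mixing condition of Ziemann et al. (2024).

**Definition 2.2 (Noise Level).** Let
$$\sigma_k(g)^2=\operatorname{Var}\Big(\frac1{\sqrt k}\sum_{i=1}^k\langle W_i,g(X_i)\rangle\Big),\qquad\sigma(g)=\max_{s<S}\sigma_{k_s}(g).$$
The *weak variance* $\mathbf V(r)$ is the least $V$ such that $\sigma(g)^2\le V\|g\|^2$ on $\mathscr G_r-\mathscr G_r$. It is nonincreasing in $r$.

The weak variance need not grow with the mixing time. For example, if the noise is scalar, centered and independent of the covariate process, then $\mathbf V(r)\le2\sum_{j\ge1}|\operatorname{Cov}(W_1,W_j)|$, however slowly the covariates mix.

For a function $v$, put $\ell_v=|v(X)|\,(|W|+|v(X)|)$. Then $\ell_{v+v'}\le2\ell_v+2\ell_{v'}$.

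**Definition 2.3 (Outlier Functional).** Consider nonrandom maps $\pi_s:\mathscr G_r\to L^2$ and $a_s:\mathscr G_r\to[0,\infty)$, for $0\le s\le S$. Require that $\pi_0=0$, that $\pi_s$ take at most $e^{u_s}$ values, and that
$$\mathcal E=\{T_{x_s}(\ell_{g-\pi_sg})\le a_s(g)\text{ for all }g\in\mathscr G_r,\ s\le S\}$$
have probability at least $1-4\delta$. We define $\Gamma(r)$ as the infimum of $\sup_g\sum_{s\le S}a_s(g)$ over all such choices.

The functional $\Gamma$ is deterministic. It involves no cancellation, so it can be bounded by counting, as we do in Section 4. Rescaling the maps gives
$$\Gamma(Rr)\le R^2\Gamma(r),\qquad R\ge1.\tag{2.1}$$

The next two theorems are trivial if $\mathscr G_r=\{0\}$ or $\Gamma(r)=\infty$. Otherwise $\Gamma(r)\ge x_0r^2>0$ by (1.3). We may then fix maps with $\sup_g\sum_sa_s(g)\le2\Gamma(r)$ and, after adding a small constant, $\inf_{s,g}a_s(g)>0$. Below, $\mathcal E$ is their event.

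### 2.1 The Multiplier Process

**Theorem 2.1.** *On $\Omega\cap\mathcal E$, outside an event of probability $\delta$,*
$$\sup_{g\in\mathscr G_r}(P_n-P)\langle W,g\rangle\le C\sqrt{\frac{\mathbf V(r)}n}\Big(\gamma_2(\mathscr G_r,d_{L^2})+r\sqrt u\Big)+C\,\Gamma(r).$$

### 2.2 The Quadratic Process

The same functional controls the lower tail of the empirical norm.

**Theorem 2.2 (Lower Uniform Law).** *On $\Omega\cap\mathcal E$, outside an event of probability $\delta$,*
$$\|g\|^2\le C\,P_n|g|^2+C\,\Gamma(r)\qquad\text{for all }g\in\mathscr G_r.$$

## 3 The Main Result

**Theorem 3.1.** *There are universal constants $c_1,c_2$ with the following property. Fix a schedule and a class $\mathscr F$ that is convex or realizable. Suppose $r_\star,r_\Gamma>0$ satisfy*
$$r_\star^2\ge\sqrt{\frac{\mathbf V(r_\star)}n}\,\gamma_2(\mathscr G_{r_\star},d_{L^2}),\qquad r_\Gamma^2\ge c_1\Gamma(r_\Gamma).$$
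*Then, with probability at least $1-8\delta$, every empirical risk minimizer satisfies*
$$\|\widehat f-f_\star\|^2\le c_2\Big(r_\star^2+\mathbf V(r_\star)\frac un\Big)+r_\Gamma^2.\tag{3.1}$$

We now make the remainder explicit. For $\tau\ge1$ and $b\in(0,\infty)$, call the process *$(\tau,b)$-mixing* if $\beta(k)\le(\tau/k)^b$ for all $k$. Call it *$(\tau,\infty)$-mixing* if $\tau$ is an integer with $n\beta(\tau)\le\tau\delta$. Geometric mixing gives the latter with $\tau$ of order $\log(n/\delta)$. For noise in $L^q$, $q\in[2,\infty]$, put
$$\kappa=\frac b{1+b}\Big(1-\frac1q\Big).$$

From here on, $\mathbf V$ is any number with $\sigma_k(g)^2\le\mathbf V\|g\|^2$ on $\mathscr F_\star-\mathscr F_\star$ for the block lengths in use. These are the $k\in[\tau,n]$ when $b<\infty$, and a single length otherwise.

**Corollary 3.1 (Bounded Classes).** *Let $\mathscr F$ take values in $[-1,1]$. Suppose $\log\mathcal N(\mathscr F,L^2(Q),t)\le Kt^{-\alpha}$ for all $t>0$ and all probability measures $Q$, where $\alpha\in(0,2)$ and $K\ge1$. Let the process be $(\tau,b)$-mixing. With probability at least $1-8\delta$,*
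$$\|\widehat f-f_\star\|^2\le C_\alpha\Big(\frac{K\mathbf V}n\Big)^{\frac2{2+\alpha}}+C\frac{\mathbf Vu}n+C_{\alpha,K}\,(1+\|W\|_{L^q})\,\delta^{\kappa-1}(\log n)^{3+\frac2\alpha}\Big(\frac{\tau u}n\Big)^{\kappa\wedge\frac1\alpha}.$$

Since $1/\alpha>2/(2+\alpha)$, the last term is of lower order exactly when
$$\kappa>\frac2{2+\alpha}.$$
For bounded noise this reads $b>2/\alpha$.

The corollary covers bounded monotone functions ($\alpha=1$) and convex hulls of bounded VC classes (van der Vaart and Wellner, 1996, Theorems 2.7.5 and 2.6.9). For continuous covariates, the differences of monotone functions are not weakly sub-Gaussian for any $p$ and $\eta$. Indeed, the indicator of an interval of small mass $y$ has $L^2$ norm $\sqrt y$ but $\Psi_p$ norm at least $c\log^{-1/p}(1/y)$.

We next return to the setting of Ziemann et al. (2024). For a constant schedule $k$, put $y_j=ku_j/n$ and
$$\Lambda(r)=\inf\sup_{g\in\mathscr G_r}\sum_{j\ge0}\big(y_j\wedge y_j^{1/p}\big)\big(\operatorname{diam}_{L^2}B_j(g)\big)^\eta .$$
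The infimum is over nested partitions with $\mathcal B_0=\{\mathscr G_r\}$ and $|\mathcal B_j|\le e^{u_j}$. By (1.2),
$$\Lambda(r)\le C\frac kn\big(\gamma_1(\mathscr G_r,d_{L^2}^\eta)+ur^\eta\big).\tag{3.2}$$
The left side is often finite when the right side is not.

**Corollary 3.2 (Weakly sub-Gaussian Classes).** *Let $\mathscr F_\star-\mathscr F_\star$ be $(L,\eta)$-$\Psi_p$ with $p\in[2,\infty]$. Let $k<n/u$ satisfy $n\beta(k)\le k\delta$. Put $\lambda=\log(en/(ku))$ and $\bar L=L\lambda^{2/p}$. Then (3.1) holds with $r_\Gamma=r$ for every $r>0$ such that*
$$C\bar L\big(\|W\|_{\Psi_p}+\bar Lr^\eta\big)\Lambda(r)\le r^2.\tag{3.3}$$
*In particular, each of the following holds with probability at least $1-8\delta$.*

*(a) Suppose $\log\mathcal N(\mathscr G_r,L^2,t)\le d\log(3r/t)$ for all $0<t\le r$, and take $u=d+\log(e/\delta)$. Then*
$$\|\widehat f-f_\star\|^2\le C\frac{\mathbf Vu}n+C_\eta\Big(\frac{\bar L\|W\|_{\Psi_p}ku}n\Big)^{\frac2{2-\eta}}+C_\eta\Big(\frac{\bar L^2ku}n\Big)^{\frac1{1-\eta}}.$$
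*For $\eta=1$, the last term is replaced by the requirement $n\ge C\bar L^2ku$.*

*(b) Suppose $\log\mathcal N(\mathscr F_\star,L^2,t)\le Kt^{-\alpha}$ for all $t>0$, with $\alpha\in(0,2)$ and $\eta>\alpha/p$. Then*
$$\|\widehat f-f_\star\|^2\le C_\alpha\Big(\frac{K\mathbf V}n\Big)^{\frac2{2+\alpha}}+C\frac{\mathbf Vu}n+C'\lambda^4\Big(\frac{ku}n\Big)^{\frac\eta\alpha\wedge\frac2{2+\alpha-\eta}},$$
*provided the last term is at most $1$. Here $C'$ depends only on $K,L,\alpha,\eta,p$ and $\|W\|_{\Psi_p}$.*

In (b), the last exponent exceeds $2/(2+\alpha)$ exactly when $\eta>2\alpha/(2+\alpha)$. This condition implies $\eta>\alpha/p$ for all $p\ge2$.

The next result shows that such remainders are unavoidable, even when the weak variance is negligible.

**Theorem 3.2 (Lower Bounds).** *Let $\alpha\in(0,2)$ and $\eta\in(0,1]$. There are $c,K>0$, depending only on $\alpha$, such that in each case below there is a realizable problem with the listed properties and with $\mathbf V\le n^{-2}$ at every block length. In that problem, with probability at least $1/40$, every empirical risk minimizer obeys the displayed bound.*

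*(a) Given $b<\infty$, $q\in[2,\infty]$ and $1\le\tau\le n/2$: the hypotheses of Corollary 3.1 hold, $\|W\|_{L^q}\le1$, and*
$$\|\widehat f-f_\star\|^2\ge c\,(\log n)^{-1/\alpha}(\tau/n)^{\kappa\wedge1/\alpha}.$$

*(b) Given $d\ge C\log n$ and $k\le n/d$: $\beta(k)=0$, $|W|\le1$, $\mathscr F_\star-\mathscr F_\star$ is $(5,\eta)$-$\Psi_\infty$, $\log|\mathscr F|\le d$, and*
$$\|\widehat f-f_\star\|^2\ge c\Big(\frac{kd}{n\log n}\Big)^{\frac2{2-\eta}}.$$

*(c) Given $k\le n/2$: $\beta(k)=0$, $|W|\le1$, $\mathscr F_\star-\mathscr F_\star$ is $(5,\eta)$-$\Psi_\infty$, $\log\mathcal N(\mathscr F_\star,L^2,t)\le Kt^{-\alpha}$, and*
$$\|\widehat f-f_\star\|^2\ge c\Big(\frac k{n\log n}\Big)^{\eta/\alpha}.$$

*Moreover, for $b,\tau$ as in (a), there are two noiseless problems with a common class, both satisfying the hypotheses of Corollary 3.1, such that every estimator has squared error at least $c(\tau/n)^{b/(1+b)}$ with probability at least $1/4$ in one of them.*

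By (a), the dependence of the remainder in Corollary 3.1 on $\tau/n$ is optimal up to logarithms. By the last claim, no estimator can guarantee the rate $n^{-2/(2+\alpha)}$ when $b<2/\alpha$. By (b) with $\eta=1$, empirical risk minimization needs a burn-in of order $k^2d$, up to logarithms, to guarantee the rate $d/n$. By (c), it can miss the rate $n^{-2/(2+\alpha)}$ when $\eta<2\alpha/(2+\alpha)$.

These are worst-case statements, and the problems depend on $n$. The classes in (a)–(c) are realizable but not convex.

### 3.1 Further Comparison to Related Work

The closest result is Theorem 3.1 of Ziemann et al. (2024), which rests on the mixed-tail chaining of Dirksen (2015). In comparing with it, we use the quantities that its proof requires:

- The mixing coefficients involve the whole future, as blocking needs.
- The weak variance ranges over differences, as chaining needs.
- The burn-in involves $\gamma_1(\cdot,d_{L^2}^\eta)$, which their statement replaces by $\gamma_\eta(\cdot,d_{L^2})$. The two agree at $\eta=1$, but for $\eta<1$ they scale differently in $r$. Both are infinite when the local entropy has exact order $t^{-\alpha}$ with $\alpha>\eta$.

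For $p=\infty$, (3.2) shows that their burn-in implies (3.3) at $r=r_\star$, up to constants. We do not need the first summand of their $n_{\mathsf{quad}}$ at all. For $p<\infty$, their leading term uses a moment of order greater than two, and their burn-in diverges as that order tends to two. Ours uses the variance, at the price of the logarithm in $\bar L$.

Brock and Nagler (2026) treat bounded losses and nonstationary data. They obtain a leading term governed by $\rho$-mixing coefficients when the $L^\infty$ and $L^2$ norms are equivalent on the class. Without that equivalence, the block length multiplies their rate.

Block lengths that vary along a chain go back to Doukhan et al. (1995). Deb and Mukherjee (2024) develop them for slow mixing, and the exponents $b/(1+b)$ and $1/\alpha$ appear in their global maximal inequalities. Both papers use bracketing entropy and variance proxies built from mixing coefficients, so neither yields the weak variance.

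For independent data, our condition on $\kappa$ becomes $q>1+2/\alpha$. This is the moment threshold found, under other entropy conditions, by Han and Wellner (2019) and Kuchibhotla and Patra (2022).

Several tools come from the independent theory. Separating the largest coordinates of each link follows Mendelson (2016). The clipping in Lemma 2.1 is familiar from trimmed means (Lugosi and Mendelson, 2021). Empirical sup-norm covers were used for low-noise rates by Srebro et al. (2010) and Rakhlin et al. (2017). Our lower bounds adapt the overfitting constructions of Birgé and Massart (1993) and Han and Wellner (2019).

## 4 Examples of Classes with a Small Outlier Functional

We begin with bounded classes. Let $H(t)$ be the logarithm of the largest covering number of $\mathscr G_r$, at scale $t$, in the sup norm over any $2n$ points.

**Proposition 4.1.** *Suppose $|g|\le t_0$ for all $g\in\mathscr G_r$. For $1\le s<S$, let $t_s\le t_0$ satisfy $H(t_s)\le u_s/2$. Then*
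$$\Gamma(r)\le CS\big(\delta^{-1/q}\|W\|_{L^q}+t_0\big)\sum_{s<S}t_sx_s^{1-1/q}.$$

*Proof.* In Steps 1 and 2, fix $1\le s<S$ and write $t=t_s$.

*Step 1: a nonrandom net.* Call $g,g'$ separated if $P(|g-g'|>2t)>x_s$. Suppose $\lfloor e^{H(t)}\rfloor+1$ functions were pairwise separated. They form at most $e^{2H(t)}\le e^{u_s}$ pairs. A given pair stays within $2t$ on all of $n$ independent points with probability less than $e^{-nx_s}\le e^{-u_s}$. So on some $n$ points all pairs are more than $2t$ apart, which contradicts the definition of $H$.

A maximal separated family thus has at most $e^{u_s/2}$ members. Each $g$ has a member $c_sg$ with $P(|g-c_sg|>2t)\le x_s$.

*Step 2: transfer to the sample.* On any $2n$ points, $\mathscr D=\{g-c_sg:g\in\mathscr G_r\}$ has a $2t$-cover of size $e^{u_s}$. Take the coupled blocks of length $k_s$ of one parity. Let $A(v,y)$ be $1/k_s$ times the number of their points at which $|v|>y$. Let $A'$ be the same count for an independent copy.

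For $v\in\mathscr D$ we have $\mathbf EA'(v,2t)\le u_s$, so $A'(v,2t)\le2u_s$ with probability at least $1/2$. Hence
$$\mathbf P\big(\exists v:A(v,6t)>16u_s\big)\le2\,\mathbf P\big(\exists v:A(v,6t)>16u_s,\ A'(v,2t)\le2u_s\big).$$
Condition on the double sample and fix a cover. Swap each block with its copy independently with probability $1/2$, which preserves the joint law. On the last event, some center $v^\circ$ has $A(v^\circ,4t)>16u_s$ and $A'(v^\circ,4t)\le2u_s$.

The convex function $\frac12(e^{y/2-2y'}+e^{y'/2-2y})$ is at most $1$ at the corners of $[0,1]^2$, and hence on the whole square. Averaging over the swaps therefore gives $\mathbf E\exp(A(v^\circ,4t)/2-2A'(v^\circ,4t))\le1$. Each center thus contributes probability at most $e^{-4u_s}$.

Summing over centers, parities and levels gives failure probability at most $\sum_s4e^{-3u_s}\le\delta$. Outside this event, on $\Omega$,
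$$P_n(|g-c_sg|>6t_s)\le33x_s\qquad\text{for all }g\text{ and }1\le s<S.$$

*Step 3: the maps.* For $s\le S$ put $s'=s\wedge(S-1)$. Let $\pi_sg$ be a fixed element of $\mathscr G_r$ with the same $(c_1g,\dots,c_{s'}g)$, and let $\pi_0=0$. Then $\pi_s$ takes at most $e^{u_s}$ values.

The function $v=g-\pi_sg$ satisfies $|v|\le2t_0$. For $1\le j\le s'$, the set $E_j=\{|v|>12t_j\}$ has mass at most $66x_j\le132x_{j-1}$ under both $P$ and $P_n$. Put $\psi_j=12t_j(|W|+12t_j)$. Considering the first $E_j$ that contains a given point gives
$$\ell_v\le\psi_{s'}+\sum_{j=1}^{s'}\psi_{j-1}\mathbf 1_{E_j}.$$
By (1.3), $T_{x_s}(\ell_v)\le C\sum_{j<S}T_{x_j}(\psi_j)$.

By Hölder's and Markov's inequalities, with probability at least $1-\delta$ we have $T_x(|W|)\le x^{1-1/q}\delta^{-1/q}\|W\|_{L^q}$ for all $x$. The total failure probability is at most $4\delta$. Summing over $s$ finishes the proof. ∎

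For weakly sub-Gaussian classes, $L^2$ geometry alone suffices.

**Proposition 4.2.** *In the setting of Corollary 3.2,*
$$\Gamma(r)\le C\bar L\,\Lambda(r)\big(\|W\|_{\Psi_p}+\bar Lr^\eta+\bar L\Lambda(r)\big).$$

*Proof.* Assume $0<\Lambda=\Lambda(r)<\infty$. We work on $\{N_k=0\}$, which has probability at least $1-\delta$. The quantity $\|h\|_{(x)}=T_x(|h|^2)^{1/2}$ is a seminorm, and
$$T_x(\ell_v)\le\|v\|_{(x)}\big(\|W\|_{(x)}+\|v\|_{(x)}\big).$$

*Step 1: one function.* We claim that for $x\le1$ and $m\ge1$, outside probability $2e^{-m}$,
$$\|h\|_{(x)}\le C\|h\|_{\Psi_p}\sqrt x\,\Big(\log\frac ex+\frac{km}{nx}\Big)^{1/p}.\tag{4.1}$$
This is clear for $p=\infty$. Otherwise normalize $\|h\|_{\Psi_p}=1$ and let $\zeta=|h|^p/(2ep)$. Expanding the exponential gives $Pe^\zeta\le2$. So $\zeta'=(\zeta-\log(2/x))_+$ satisfies $Pe^{\zeta'}\le1+x$ and $P\zeta'\le x$.

By Jensen's inequality, block averages of $\zeta'$ obey the same exponential bound. Chernoff's bound on each parity gives $P_n\zeta'\le2x+2km/n$. Hence $T_x(\zeta)\le x\log(2/x)+2x+2km/n$. Now (4.1) follows from Hölder's inequality, $T_x(|h|^2)\le x^{1-2/p}T_x(|h|^p)^{2/p}$.

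*Step 2: the chain.* Take partitions within a factor $2$ of $\Lambda$, with cell diameters $\Delta_j(g)$. Let $\pi_jg$ be a fixed point of $B_j(g)$, with $\pi_0=0$. The link $\pi_{j+1}g-\pi_jg$ takes at most $e^{2u_j}$ values and has $\Psi_p$ norm at most $L\Delta_j(g)^\eta$.

Apply (4.1) to each such link with $m=5u_j$ and each $x=x_s$, $s\le j\wedge S$. Apply it also to $W$ with $x=x_s$ and $m=5u_s$. The total failure probability is at most $\delta$.

Since $\sum_j\Delta_j(g)<\infty$ and $\mathscr G_r$ is countable, $\pi_jg\to g$ in $L^2$ and, almost surely, at every sample point for all $g$. Therefore
$$\|g-\pi_sg\|_{(x_s)}\le D_s(g):=CL\lambda^{1/p}x_s^{\frac12-\frac1p}\sum_{j\ge s}y_j^{1/p}\Delta_j(g)^\eta,$$
$$\|W\|_{(x_s)}\le w_s:=C\|W\|_{\Psi_p}\lambda^{1/p}\sqrt{x_s}.$$

*Step 3: summation.* Take $a_s=D_sw_s+D_s^2$. Since $\sum_{s\le j\wedge S}x_s^{1-1/p}\le C(1\wedge y_j)^{1-1/p}$, exchanging the sums gives $\sum_sD_sw_s\le C\bar L\|W\|_{\Psi_p}\Lambda$.

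Next, $S+1\le C\lambda$ and Hölder's inequality give $\sum_{s\le j\wedge S}x_s^{1-2/p}\le C\lambda^{2/p}(1\wedge y_j)^{1-2/p}$. By Minkowski's inequality,
$$\Big(\sum_sD_s^2\Big)^{1/2}\le C\bar L\sum_j\big(y_j^{1/2}\wedge y_j^{1/p}\big)\Delta_j^\eta .$$
The terms with $y_j\ge1$ sum to at most $2\Lambda$. Each other term is at most $2\min(r^\eta y_j^{1/2},\Lambda y_j^{-1/2})$, so these sum to at most $C\sqrt{r^\eta\Lambda}$. ∎

Our last example uses the dependence of $H$ on the radius.

**Proposition 4.3 (Smoothness Classes).** *Let $\mathscr F$ lie in a Hölder ball of real functions on $[0,1]^d$ with smoothness $\nu>d/2$, and put $\alpha=d/\nu$. Suppose $X$ has a density bounded away from zero, and the process is $(\tau,b)$-mixing with $\kappa\ge1/2$. With probability at least $1-8\delta$,*
$$\|\widehat f-f_\star\|^2\le C\Big[\Big(\frac{\mathbf V}n\Big)^{\frac2{2+\alpha}}+\frac{\mathbf Vu}n+M^2\Big(\frac{\tau u}n\Big)^{\frac{2\kappa}{1+\alpha\kappa}\wedge\frac1\alpha}\Big].$$
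*Here $M=(1+\|W\|_{L^q})\,\delta^{\kappa-1}(\log n)^{3+1/\alpha}$, and $C$ depends on the ball and the density bound.*

The proof is in Appendix D. The last term is of lower order whenever $\kappa>1/2$, that is, $b>q/(q-2)$. This is the classical mixing condition for the central limit theorem for a single function in $L^q$.

## 5 Summary

Empirical risk minimization can avoid sample size deflation without any norm equivalence. Its error is bounded by a term governed by the weak variance and a remainder governed by the largest values along a chain. For bounded classes with uniform entropy exponent $\alpha<2$, the remainder is of lower order above the threshold $\kappa=2/(2+\alpha)$. For weakly sub-Gaussian classes the threshold is $\eta=2\alpha/(2+\alpha)$.

Both thresholds are sharp over the convex or realizable classes considered here. We have not settled the boundary cases, the optimal logarithmic factors, or whether convexity lowers the thresholds on $q$ and $\eta$.

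## A Controlling the Multiplier Process

**Proof of Lemma 2.1.** If $\sigma=0$, the sums over full blocks vanish and only the short block remains, so the claim holds. Otherwise put $M=\sigma\sqrt{n/m}$ and let $\phi$ clip to $[-M,M]$. Let $\xi_j$ and $\tilde\xi_j$ be the sums of $h$ over the $j$th full block of $Z$ and of $\tilde Z$. Then $\mathbf E\xi_j^2/M^2\le km/n$. Since $\xi_j$ is centered,
$$|\mathbf E\phi(\xi_j)|\le\mathbf E(|\xi_j|-M)_+\le\mathbf E\xi_j^2/M .$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, and Chebyshev's inequality,
$$\mathbf Ee^{\phi(\xi_j)/M}\le1+2km/n,\qquad\mathbf Ee^{\mathbf 1\{|\xi_j|>M\}}\le1+2km/n.$$
There are at most $n/k$ full blocks. For each parity, each of the sums $\sum_j\phi(\tilde\xi_j)/M$ and $\sum_j\mathbf 1\{|\tilde\xi_j|>M\}$ therefore exceeds $3m$ with probability at most $e^{-m}$.

Outside these four events, and on $\{N_k\le m\}$,
$$\sum_j\phi(\xi_j)\le8Mm=8\sigma\sqrt{nm},\qquad\#\{j:|\xi_j|>M\}\le7m.$$
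The clipped blocks and the short block contain at most $8km$ indices. The sum of $|h(Z_i)|$ over these indices is at most $nT_{8km/n}(|h|)\le8nT_{km/n}(|h|)$. The claim follows from $\xi_j\le\phi(\xi_j)+|\xi_j|\mathbf 1\{|\xi_j|>M\}$. ∎

**Proof of Theorem 2.1.** Take the partitions (1.2) for $a=2$ and the $L^2$ metric. For $1\le s\le S$, group the elements of $\mathscr G_r$ by the pair $(\pi_sg,B_s(g))$. This gives at most $e^{2u_s}$ groups. In each group, choose a representative whose value of $a_s$ is at most twice the infimum over the group.

Let $g_s$ be the representative for $g$, and put $g_0=0$. Then $\|g-g_s\|\le\operatorname{diam}B_s(g)$. Since $\pi_sg_s=\pi_sg$, on $\mathcal E$ we have
$$T_{x_s}(\ell_{g-g_s})\le6a_s(g).$$

For $s<S$, the link $v_s=g_{s+1}-g_s$ takes at most $e^{6u_s}$ values. Because $x_s\le x_{s+1}$, it satisfies
$$T_{x_s}(\ell_{v_s})\le12\big(a_s(g)+a_{s+1}(g)\big),\qquad\sigma(v_s)\le2\sqrt{\mathbf V(r)}\operatorname{diam}B_s(g).$$

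Apply Lemma 2.1 to every $h=\langle W,v_s\rangle-P\langle W,v_s\rangle$, with $k=k_s$ and $m=9u_s$. The total failure probability is at most $\sum_s4e^{-3u_s}\le\delta$. Since $|h|\le\ell_{v_s}+P\ell_{v_s}$, (1.3) gives $T_{9x_s}(|h|)\le18T_{x_s}(\ell_{v_s})$. Hence
$$(P_n-P)\langle W,v_s\rangle\le C\sqrt{\mathbf V(r)u_s/n}\,\operatorname{diam}B_s(g)+C\big(a_s(g)+a_{s+1}(g)\big).$$
Finally $x_S=1$, so $|(P_n-P)\langle W,g-g_S\rangle|\le2T_1(\ell_{g-g_S})\le12a_S(g)$. Sum these bounds and use (1.2). ∎

## B Controlling the Quadratic Process

**Lemma B.1.** *Let $E$ be measurable, $k\le n$ and $m\ge1$. On $\{N_k\le m\}$, outside probability $e^{-m}$, we have $P_n(E)\ge P(E)/8-2km/n$.*

*Proof.* There are at least $n/(4k)$ full odd blocks. The averages $\tilde\xi_j\in[0,1]$ of $\mathbf 1_E$ over their coupled versions are independent. They satisfy $\mathbf Ee^{-\tilde\xi_j}\le1-(1-e^{-1})P(E)\le e^{-P(E)/2}$. So $\sum_j\tilde\xi_j\ge nP(E)/(8k)-m$ outside probability $e^{-m}$. Undoing the coupling lowers this sum by at most $N_k$. Multiply by $k/n$. ∎

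**Proof of Theorem 2.2.** For $s<S$ and $v\in\pi_s(\mathscr G_r)$, let $t=|v|^*_P(65x_s)$. If $t>0$, then $P(|v|\ge t)\ge65x_s$. Lemma B.1 with $k=k_s$ and $m=3u_s$ then gives $P_n(|v|\ge t)>2x_s$. The total failure probability is at most $\sum_se^{-2u_s}\le\delta$. Thus, for all such $s$ and $v$,
$$|v|_P^*(65x_s)\le|v|^*_{P_n}(2x_s).$$

On $\mathcal E$, (1.3) gives $|g-\pi_sg|^*_\mu(x_s)\le\sqrt{a_s(g)/x_s}$ for $\mu\in\{P,P_n\}$. Using subadditivity of rearrangements twice,
$$|g|_P^*(66x_s)\le|g|^*_{P_n}(x_s)+2\sqrt{a_s(g)/x_s}.$$
For $y\in[x_s,x_{s+1})$ we have $y/2\le x_s$, so
$$|g|_P^*(66y)^2\le2|g|_{P_n}^*(y/2)^2+8a_s(g)/x_s .$$
This interval has length at most $x_s$. On the initial interval, $\int_0^{x_0}|g|^*_P(66y)^2dy\le T_{x_0}(\ell_g)\le a_0(g)$. Integrating,
$$\|g\|^2=66\int_0^1|g|_P^*(66y)^2\,dy\le66\Big(4P_n|g|^2+9\sum_sa_s(g)\Big).\qquad∎$$

## C Finishing the Proof of Theorem 3.1

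Let $R\ge1$ be a large constant and put
$$r=\max\Big\{Rr_\star,\ R\sqrt{\mathbf V(r_\star)u/n},\ r_\Gamma\Big\}.$$
The inclusion $\mathscr G_r\subset(r/r_\star)\mathscr G_{r_\star}$ and (2.1) give
$$\sqrt{\mathbf V(r)/n}\,\big(\gamma_2(\mathscr G_r,d_{L^2})+r\sqrt u\big)\le2r^2/R,\qquad\Gamma(r)\le r^2/c_1.$$
The conclusions of Theorems 2.1 and 2.2 hold together with probability at least $1-8\delta$.

On this event, suppose $\|\widehat f-f_\star\|>r$. Put $a=r/\|\widehat f-f_\star\|<1$ and $g=a(\widehat f-f_\star)$. Then $g$ is a pointwise and $L^2$ limit of elements of $\mathscr G_r$, so both conclusions apply to it.

Optimality of $\widehat f$ gives $P_n|g|^2\le2aP_n\langle W,g\rangle$, and hence $P_n|g|^2\le2P_n\langle W,g\rangle$. Convexity or realizability gives $P\langle W,g\rangle\le0$. Therefore
$$r^2\le CP_n|g|^2+C\Gamma(r)\le2C(P_n-P)\langle W,g\rangle+C\Gamma(r)\le C'\Big(\frac1R+\frac1{c_1}\Big)r^2 .$$
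This is impossible once $R$ and $c_1$ are large. So $\|\widehat f-f_\star\|\le r$. ∎

## D Proofs of the Corollaries and Proposition 4.3

### D.1 A Schedule for $(\tau,b)$-Mixing Data

Put $\varepsilon=\tau u/n$, $J=\lceil\log_2n\rceil$ and $\omega=b/(1+b)$. In Corollary 3.1 and Proposition 4.3 we may assume $2J\delta^{\kappa-1}\varepsilon^\kappa<1$. Otherwise the claimed bounds exceed the squared diameter of the class.

For $b=\infty$, take $k_s=\tau$. For $b<\infty$, take
$$k_s=\Big\lceil\big(\tau^bnJ/(\delta u_s)\big)^{1/(1+b)}\Big\rceil .$$
In both cases $k_s/2\le k_{s+1}\le k_s$ and $S\le J$. For $b<\infty$ and $s<S$, we also have $\beta(k_s)/x_s\le\delta/J$. Whenever $u_s<n$,
$$(2^s\varepsilon)^\omega\le k_su_s/n\le2(J/\delta)^{1-\omega}(2^s\varepsilon)^\omega .$$
By our assumption, the upper bound gives $k_0u<n$, so $(k_s)$ is a schedule. For $s<S$, the lower bound gives $2^s\varepsilon<1$, and hence $k_s\ge\tau$.

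Since $1/q+(1-\omega)(1-1/q)=1-\kappa$, Proposition 4.1 yields
$$\Gamma(r)\le CJ^3\delta^{\kappa-1}(\|W\|_{L^q}+t_0)\max_{s<S}t_s(2^s\varepsilon)^\kappa.\tag{D.1}$$

### D.2 Proof of Corollary 3.1

Passing to the star hull adds $O(\log(C/t))$ to the entropy at scale $t$. Dudley's bound then gives $\gamma_2(\mathscr G_r,d_{L^2})\le C_\alpha\sqrt K\,r^{1-\alpha/2}$. So we may take $r_\star^2=C_\alpha(K\mathbf V/n)^{2/(2+\alpha)}$.

Suppose $\mathscr F$ shatters $m$ points with margin $t$. By the Varshamov–Gilbert bound, it contains $e^{m/8}$ functions at mutual distance at least $t$ in $L^2$ of the uniform measure on those points. Its fat-shattering dimension therefore satisfies $\operatorname{fat}(t)\le8K(3/t)^\alpha$.

We use the following bound of Alon et al. (1997). For $t\le1$, a $[-1,1]$-valued class has sup-norm entropy at most $C(1+\operatorname{fat}(ct))\log^2(2m/t)$ at scale $t$ on any $m$ points. Hence
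$$H(t)\le C_\alpha Kt^{-\alpha}\log^2(4n/t),\qquad t\le2.$$
Since $2^s<n$ for $s<S$, we may take $t_0=2$ and $t_s=2\wedge C_\alpha(KJ^22^{-s})^{1/\alpha}$.

On $1\le2^s\le1/\varepsilon$, the quantity $2^{-s/\alpha}(2^s\varepsilon)^\kappa$ is largest at an endpoint. It is therefore at most $\varepsilon^{\kappa\wedge1/\alpha}$. Now (D.1) bounds $\Gamma(r)$ by the claimed remainder for every $r$, and Theorem 3.1 applies. ∎

### D.3 Proof of Corollary 3.2

We may assume $\mathscr G_r\ne\{0\}$. Then $r\le\sqrt2Lr^\eta$, because $\|g\|\le\sqrt2\|g\|_{\Psi_p}$. So (3.3) implies $\Lambda(r)\le r^\eta$, and Proposition 4.2 gives $c_1\Gamma(r)\le r^2$. This proves the first claim.

To bound $\Lambda$, let $t_0=r$ and suppose $\log\mathcal N(\mathscr G_r,L^2,t_j)\le u_{j-1}$ for $j\ge1$. The common refinement of the first $j$ covers has at most $e^{u_j}$ cells. Hence
$$\Lambda(r)\le2\sum_{j\ge0}\big(y_j\wedge y_j^{1/p}\big)t_j^\eta .$$

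(a) Since $u\ge d$, we may take $t_j=r(1\wedge3e^{-2^{j-1}})$. This gives $\Lambda(r)\le C_\eta r^\eta ku/n$. Dudley's bound allows $r_\star^2=C\mathbf Vd/n$. Solving (3.3) for each of its two summands gives the two remainders.

(b) Dudley's bound gives $r_\star$ as in Section D.2. For $r\le1$, we may take $t_j\le C'(r\wedge2^{-j/\alpha})$. Recall that $y_j=2^jy_0$ with $y_0=ku/n$. Summing the series gives
$$\Lambda(r)\le\begin{cases}C'y_0\,r^{\eta-\alpha},&\eta>\alpha,\\ C'\lambda\,y_0^{\eta/\alpha},&\alpha/p<\eta\le\alpha.\end{cases}$$
For $r\le1$, condition (3.3) follows from $C'\lambda^2\Lambda(r)\le r^2$. Solving gives the exponent $2/(2+\alpha-\eta)$ in the first case and $\eta/\alpha$ in the second. In each case this is the smaller of the two exponents. ∎

### D.4 Proof of Proposition 4.3

Here constants depend on the ball and the density bound. A Hölder ball has sup-norm entropy at most $Ct^{-\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). This gives $r_\star^2\le C(\mathbf V/n)^{2/(2+\alpha)}$.

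For $t\le C$, split $[0,1]^d$ into $\asymp t^{-\alpha}$ equal cubes, on each of which every $g\in\mathscr G_r$ is within $t/4$ of its Taylor polynomial. Call a cube active if $\sup|g|>t$ on it.

On an active cube the polynomial has supremum greater than $3t/4$. By Markov's inequality for polynomials, it exceeds $t/2$ in absolute value on a fixed fraction of the cube. Each active cube thus contributes at least $ct^{2+\alpha}$ to $\|g\|^2$, so there are at most $Cr^2t^{-2-\alpha}$ of them.

To approximate $g$ within $t$, list the active cubes with a rounded polynomial for each, and use zero elsewhere. This shows
$$H(t)\le C\big(t^{-\alpha}\wedge r^2t^{-2-\alpha}\big)\log(2+1/t),\qquad\sup|g|\le C\big(1\wedge r^{2/(2+\alpha)}\big).$$
For $r\ge1/n$, we may therefore choose $t_0\le C$ and
$$t_s\le CJ^{1/\alpha}\min\big\{2^{-s/\alpha},\,(r^22^{-s})^{1/(2+\alpha)}\big\}.$$

Multiply this minimum by $(2^s\varepsilon)^\kappa$. Because $\kappa>1/(2+\alpha)$, the product increases while $2^s\le r^{-\alpha}$. It is monotone between $r^{-\alpha}$ and $1/\varepsilon$. By (D.1),
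$$\Gamma(r)\le CM\big(r^{1-\alpha\kappa}\varepsilon^\kappa+\varepsilon^{1/\alpha}\big).$$
The choice $r_\Gamma^2=CM^2\varepsilon^{\frac{2\kappa}{1+\alpha\kappa}\wedge\frac1\alpha}$ satisfies $r_\Gamma\ge1/n$ and $c_1\Gamma(r_\Gamma)\le r_\Gamma^2$. Apply Theorem 3.1. ∎

## E Proof of Theorem 3.2

Parts (a)–(c) share one construction, in which the noise arrives in bursts.

**Lemma E.1.** *Let $k\in\mathbb N$ and $D\ge1$ satisfy $x:=kD/n\le1/2$. Let $A\ge1$ and $t\in(0,1]$. Put $\rho^2=xAt/400$, and let $0<\theta\le1\wedge(\rho^2/t^2)$. There is a realizable problem with $f_\star=0$ and*
$$\mathscr F=\{0\}\cup\{\rho e_0+te_j:j\in[N]\},\qquad\log|\mathscr F|\le CD\log(2nA/\theta),$$
*with the following properties.*

1. *The functions $e_0,\dots,e_N$ are orthogonal and bounded by $1$. Also $\|e_0\|^2\ge1/2$, and $\theta/2\le\|e_j\|^2\le\theta$ for $j\ge1$.*
2. *$|W|\in\{0,A\}$ and $P(W\ne0)\le x$.*
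3. *$\beta(j)\le2x$ for all $j\ge1$, $\beta(k)=0$, and $\mathbf V\le n^{-2}$ at every block length.*
4. *With probability at least $1/40$, every empirical risk minimizer has $\|\widehat f\|^2\ge\rho^2/2$.*

*Proof.* Put $\theta'=\theta/(2n^3A^2)$ and $N=\lceil5(2/\theta')^{120D}\rceil$. For each $i\in\mathbb Z$, draw the following independently:

- a trigger, present with probability $D/n$;
- a uniform sign $\varsigma_i$;
- vectors $U_i,U_i'\in\{-1,0,1\}^N$ with independent symmetric coordinates, nonzero with probabilities $\theta$ and $\theta'$ respectively.

Call $i$ a burst time if $(i-k,i]$ contains a trigger. In that case let $j$ be the latest such trigger, and set $X_i=(0,U_j')$ and $Y_i=A\varsigma_j$. Otherwise set $X_i=(1,U_i)$ and $Y_i=0$. Let $e_0,\dots,e_N$ be the coordinate functions.

The process is stationary and $\mathbf E[Y\mid X]=0$. The burst probability lies in $[3x/4,x]$. This gives properties 1 and 2.

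The past and future at distance $k$ use disjoint randomness, so $\beta(k)=0$. Now fix a time and ignore all triggers up to it. This makes the future independent of the past, and changes the future with probability at most $x$. So $\beta(j)\le2x$.

For $g=\sum_{j\ge0}c_je_j$ and any block length $k'$,
$$\sigma_{k'}(g)^2\le2kP(W^2g^2)\le2kxA^2\theta'\sum_{j\ge1}c_j^2\le n^{-2}\|g\|^2 .$$
This proves property 3.

For property 4, let $T$ be the number of burst times in $[n]$. Then $\mathbf ET\ge3nx/4\ge3k/4$ and $\operatorname{Var}T\le2k\mathbf ET$. By the Paley–Zygmund inequality, $T\ge3nx/8$ with probability at least $3/44>1/15$. We discard three events.

- There are more than $120D$ triggers in $(1-k,n]$. This has probability at most $1/60$.
- There are at most $120D$ such triggers, but no coordinate $j$ has $(U'_i)_j=\varsigma_i$ at all of them. This has probability at most $e^{-5}<1/120$.
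- The first matching coordinate $j$ is nonzero in more than $60n\theta$ of $U_1,\dots,U_n$. Since $j$ is independent of these vectors, this has probability at most $1/60$.

Probability at least $1/40$ remains. On that event, $f=\rho e_0+te_j$ satisfies
$$\sum_i\big((f(X_i)-Y_i)^2-Y_i^2\big)\le2n\rho^2+120n\theta t^2-TAt\le\Big(\frac{122}{400}-\frac38\Big)nxAt<0 .$$
So $0$ is not a minimizer. Every other element of $\mathscr F$ has squared norm at least $\rho^2/2$. ∎

We also need a criterion for the weakly sub-Gaussian property. Suppose $\rho\le1$ and $t=(t\sqrt\theta)^\eta$. Each $g\in\mathscr F_\star-\mathscr F_\star$ has the form $a_0e_0+t(a_1e_j+a_2e_{j'})$ with $j\ne j'$ and all $|a_i|\le1$. By orthogonality, each of $|a_0|$, $t\sqrt\theta|a_1|$ and $t\sqrt\theta|a_2|$ is at most $\sqrt2\|g\|$. Hence
$$\|g\|_{L^\infty}\le3(\sqrt2\|g\|)^\eta\le5\|g\|^\eta.\tag{E.1}$$

**Part (a).** For $1\le D\le n/(2\tau)$, take $k=\lfloor(\tau^bn/(2D))^{1/(1+b)}\rfloor$. Then $2x\le(\tau/k)^b$, so the process is $(\tau,b)$-mixing. Also
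$$\tfrac14(2\tau D/n)^{b/(1+b)}\le x\le\tfrac12 .$$
Choose $A=x^{-1/q}$, $t=\frac12(D\log n)^{-1/\alpha}$ and $\theta=\rho^2$. Then $\|W\|_{L^q}\le1$, and the class is bounded by $1$.

In the sup norm, one ball covers $\mathscr F$ at scales at least $1$, and two suffice at scales at least $t$. At smaller scales we use $\log|\mathscr F|\le C_\alpha D\log n\le C_\alpha t^{-\alpha}$. So the entropy condition holds.

The squared error is at least $c(\tau D/n)^\kappa(D\log n)^{-1/\alpha}$. Take $D=1$ or $D=n/(2\tau)$, whichever gives more.

**Part (b).** Take $A=1$, $D=d/(C\log n)$ and $t=(x/400)^{\eta/(2-\eta)}$. Then $\rho=(x/400)^{1/(2-\eta)}$ and $t=\rho^\eta$. With $\theta=\rho^2/t^2$, (E.1) applies. Since $\theta\ge(400n)^{-2}$, we have $\log|\mathscr F|\le d$ for large $C$. The bound $\rho^2/2$ is the claimed one.

**Part (c).** Take $A=1$ and $D=n/(2k)$. Put $h=(D\log n)^{-1/\alpha}/800$, $t=h^\eta$ and $\theta=(h/t)^2$. Then $\theta t^2=h^2\le t/800=\rho^2$, and (E.1) applies.

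Every element of $\mathscr F_\star$ is within $L^2$ distance $h$ of the segment $[0,\rho e_0]$. So the entropy is logarithmic at scales at least $2h$. At smaller scales it increases by at most $\log|\mathscr F|\le C_\alpha h^{-\alpha}$. The entropy condition follows, and the squared error is at least $h^\eta/1600$.

**Arbitrary estimators.** Use the trigger process with $D=1/4$ and $k=\lfloor(\tau^bn)^{1/(1+b)}\rfloor$, so that $x=k/(4n)$. As above, $\beta(j)\le2x\le(\tau/k)^b$ and $\beta(k)=0$.

Let $X_i$ be the indicator that $i$ is a burst time. Let $\mathscr F=\{ae:|a|\le1\}$ with $e(X)=X$, which satisfies the entropy condition. Consider the two problems $Y_i=X_i$ and $Y_i=-X_i$.

With probability at least $1/2$ there is no burst in $[n]$, and the two samples coincide. Any function is at distance at least $\|e\|$ from one of $\pm e$. So in one of the two problems, with probability at least $1/4$, the squared error is at least
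$$\|e\|^2\ge3x/4\ge c(\tau/n)^{b/(1+b)}.\qquad∎$$
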